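# How Far Can Edge Orientation Be Parallelized? A P-Completeness Theorem for the FCI Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel schemes for constraint-based causal learning distribute the search for adjacencies, and then orient the edges with serial rules. We ask whether this last step can also be parallelized, allowing latent common causes but not selection bias. We show that the orientation step of the FCI algorithm is P-complete, even when the adjacencies are correct and every lookup that its rules can make in the table of separating sets is answered correctly. (The hard tables have errors in places that the rules never consult.) Hence, unless P = NC, no procedure using polylogarithmic time and polynomially many processors is correct whenever the rules are. On the same class of inputs, we compute the maximally informative partially oriented inducing path graph in parallel time $O((k+1)\log n)$, given a bound $k$ on the length of discriminating paths for colliders. The time is $O(\log n)$ without latent common causes. It is also $O(\log n)$ for every structure if the whole table is correct and one further batch of at most $n^3$ error-free independence tests is allowed.

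## 1 INTRODUCTION

When a dataset has very many variables, it is natural to spread causal learning across many processors. Danks (2003, section 4) proposed one way to do so in the presence of latent variables. Overlapping subsets of the variables are analyzed simultaneously, the results are merged by his ION algorithm, and the surviving edges are checked against the full data. All orientations are then erased and recomputed with the rules of the FCI algorithm (Spirtes, *et al.*, 1993). He saw little to gain from improving this last step, since it is cheap.

The step is cheap in total work. That does not tell us whether additional processors can shorten it, since each orientation may have to wait for earlier ones. In this paper, we study the parallel cost of orientation alone, taking the output of the adjacency search as given.

We represent the structure over the $n$ measured variables by a maximal ancestral graph (MAG) $G$ with directed and bidirected edges (Richardson & Spirtes, 2002). It has no directed cycle, no bidirected edge joins a variable to one of its ancestors, and every nonadjacent pair is separated by some set. We assume that independence coincides with separation in $G$. Two MAGs are *equivalent* if they have the same separations, and an endpoint mark is *invariant* if it occurs in every MAG equivalent to $G$. The symbol $\ast$ stands for any mark.

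Following Danks, our target is $\pi$, the maximally informative partially oriented inducing path graph. It has an arrowhead at the $Y$ end of an edge if every DAG with the given separations has an inducing path for that edge into $Y$. It has a tail if no such DAG does, and a circle otherwise.

Parallel time refers throughout to a concurrent-read, concurrent-write PRAM with polynomially many processors. NC is the class of problems solvable in polylogarithmic parallel time. A P-complete problem is outside NC unless P = NC (Greenlaw, *et al.*, 1995). Our questions are:

1. Is there a polylogarithmic-time replacement for the orientation rules that is correct whenever they are?
2. If not, what restriction on the structure, or what further information, permits one?

Since the rules mostly pass orientations along paths, one might expect repeated squaring to answer the first question positively. Section 3 shows instead that the rules can carry out an arbitrary computation while recovering the true structure. Section 4 gives two answers to the second question. We begin with the rules themselves.

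## 2 ORIENTATION STRATEGIES

The adjacency search returns a skeleton and a *table*, which assigns a set **SepSet**$(X,Y)$ of other variables to each nonadjacent pair. The table is *correct* if every entry separates its pair in $G$. We do not require entries to be minimal.

A *discriminating path from $X$ to $Y$ for $U$* is a path

$$X \ast\!\!\to Q_1 \leftrightarrow \cdots \leftrightarrow Q_m \leftarrow\!\!\ast\; U \ast\!\!-\!\!\ast\; Y$$

in which $X$ and $Y$ are nonadjacent and every $Q_i$ is a parent of $Y$. We call $m$ its *span*, and count an unshielded triple $X,U,Y$ as a discriminating path of span 0.

In the form given by Zhang (2008a), FCI starts with circles everywhere, applies R0, and then repeats R1–R4:

- **R0.** If $A,B,C$ is unshielded and $B\notin$ **SepSet**$(A,C)$, orient $A\ast\!\!\to B\leftarrow\!\!\ast C$.
- **R1.** If $A\ast\!\!\to B\circ\!\!-\!\!\ast C$ is unshielded, orient $B\to C$.
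- **R2.** If $A\to B\ast\!\!\to C$ or $A\ast\!\!\to B\to C$, and $A\ast\!\!-\!\!\circ C$, orient $A\ast\!\!\to C$.
- **R3.** If $A\ast\!\!\to B\leftarrow\!\!\ast C$ and $A\ast\!\!-\!\!\circ D\circ\!\!-\!\!\ast C$ are unshielded, and $D\ast\!\!-\!\!\circ B$, orient $D\ast\!\!\to B$.
- **R4.** If the current marks display a discriminating path of positive span with $U\circ\!\!-\!\!\ast Y$, orient $U\to Y$ when $U\in$ **SepSet**$(X,Y)$, and $Q_m\leftrightarrow U\leftrightarrow Y$ otherwise.

Only R0 and R4 consult the table. Call a table *adequate* for $G$ if, for every discriminating path of $G$, $U\in$ **SepSet**$(X,Y)$ exactly when $U$ is a noncollider on that path. Correct tables are adequate. On the true skeleton and an adequate table, the rules run exactly as they would on a correct table: by induction, every mark placed is a mark of $G$, and so every lookup concerns a discriminating path of $G$.

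Earlier work has followed two strategies. One parallelizes the adjacency search (e.g., Le, *et al.*, 2019; Zarebavani, *et al.*, 2020). The other seeks efficient serial descriptions of the equivalence class, using minimal collider paths (Zhao, *et al.*, 2005), triples with order (Ali, *et al.*, 2009; Claassen & Bucur, 2022), or related criteria (Hu & Evans, 2020).

The closest lower bounds concern different problems. Wienöbst, *et al.* (2021) give conditional bounds on the serial time needed to extend a partially directed graph. A recent preprint (arXiv:2612.24476) shows that complete orientation with background knowledge is NP-hard. We know of no earlier P-hardness result for the FCI rules themselves, and no polylogarithmic-time algorithm for $\pi$.

## 3 A LOWER BOUND

### 3.1 The Construction

Our main result is the following (all proofs are in the Appendix).

**Theorem 1:** There is a logarithmic-space procedure that takes a Boolean circuit with its input values, and returns a skeleton, a table, and an edge $U - W$, such that some MAG $G$ with that skeleton has these properties:

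(a) The table is adequate for $G$. Each entry is a separating set, or becomes one when a single variable is deleted.

(b) $\pi$ contains $U\leftrightarrow W$ if the circuit outputs 1, and $U\to W$ if it outputs 0.

(c) The procedure also flags certain entries, all true in $G$, such that every MAG with this skeleton and the flagged separations orients $U - W$ as $G$ does.

**Corollary 1:** Given the true skeleton and an adequate table, deciding whether the rules place a specified arrowhead is P-complete. So is deciding whether $\pi$ has that arrowhead.

The hard question is thus an ordinary causal one, with an identifiable answer: is $U$ a cause of $W$, or are they merely confounded? By (c), it remains P-hard if we insist that the input contain only true statements, but allow some entries to be left blank.

The construction runs a shift register. Fix $d\ge2$, $T>d$, and Boolean functions $f_2,\dots,f_T$ of two arguments. Put $r(j)=\max(1,j-d)$ and

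$$c_0=c_1=0,\qquad c_j=f_j\big(c_{j-1},\,c_{r(j)}\big).$$

Any circuit can be compiled so that $c_{T-1}=0$ and $c_T$ is its output (Lemma 2).

**Variables.** For each integer $i$ with $-T\le i\le T$, *layer* $i$ contains two variables, $Z_{i,0}$ and $Z_{i,1}$. We call $L_i=Z_{i,c_{|i|}}$ *live* and the other one *idle*. The layers form two mirror-image arms that meet at 0.

**Edges.** Write $i\prec j$ if $|i|<|j|$, and either $ij\ge0$ or $|j|-|i|>d$. For $j\ge 1$, this gives

$$i\prec j\iff -r(j)<i<j. \tag{1}$$

Whenever $i\prec j$, $G$ has an edge directed from each variable of layer $i$ to each variable of layer $j$. The one exception is that consecutive live variables are joined by bidirected edges instead:

$$L_{-T}\leftrightarrow\cdots\leftrightarrow L_0\leftrightarrow\cdots\leftrightarrow L_T.$$

**Table.** Two variables in layer $j$ receive the union of the layers $i\prec j$. Up to mirror symmetry, any other nonadjacent pair is $X=Z_{-s,b}$, $Y=Z_{j,e}$ with $r(j)\le s\le j$. Let $\mathbf B$ be the union of the layers strictly between $-s$ and $j$. The entry is as follows.

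1. If $s=j=1$, it is $\mathbf B$, with $Z_{0,0}$ removed when $b=e=0$.
2. If $j\ge2$ and $s=r(j)$, it is $\mathbf B\setminus\{Z_{j-1,a}: f_j(a,b)=e\}$.
3. If $s>r(j)$, it is $\mathbf B$.

Entries of types 1 and 2, and their mirror images, are flagged. Although $G$ depends on the whole computation, the skeleton and table can be written down without performing it.

### 3.2 Sample Run

Take $d=2$, $T=4$, $f_2\equiv1$, $f_3\equiv0$, and $f_4(a,b)=b$. R0 finds the collider $Z_{-1,0}\ast\!\!\to Z_{0,0}\leftarrow\!\!\ast Z_{1,0}$. R1 and R4 then extend the live path to $Z_{2,1}$ and $Z_{-2,1}$, and next to $Z_{3,0}$.

Two entries now bear on the edge $Z_{3,0} - Z_{4,1}$. **SepSet**$(Z_{-2,0},Z_{4,1})$ contains $Z_{3,0}$, while **SepSet**$(Z_{-2,1},Z_{4,1})$ omits it. Both are true separations. Only the second pair is joined by a discriminating path for $Z_{3,0}$, so the edge is bidirected. If we change $f_2$ to the constant 0, these two entries stay the same, but the first becomes the relevant one and the edge is directed.

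To extend one arm, then, the rules must know which variable was live $d$ steps earlier on the other arm. The two arms together act as a memory of $d$ bits.

## 4 PARALLEL ORIENTATION

We now show that colliders on long discriminating paths are the only obstacle. A *family of cones* assigns to each ordered nonadjacent pair a set $F(X,Y)$ that

(i) contains every $U$ that is a collider on a discriminating path from $X$ to $Y$ for $U$ in $G$;

(ii) contains neither $X$ nor $Y$; and

(iii) is closed under descendants in every MAG equivalent to $G$.

**Cone Algorithm:**

*Input:* The skeleton of $G$ and a family of cones.

*Output:* $\pi$.

1. Start with circles everywhere. On each edge $A - B$, place a *cone arrowhead* at $B$ if some cone contains $B$ but not $A$.
2. Call $(X,Q,Y)$ *admissible* if $X$ and $Y$ are distinct and nonadjacent, $Q$ is adjacent to $Y$, and $Q\notin F(X,Y)$. It is a *source* if $X - Q$ has a cone arrowhead at $Q$. Allow two moves between admissible triples:
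   - from $(X,Q,Y)$ to $(X,Q',Y)$, if $Q - Q'$ has cone arrowheads at both ends;
   - from $(X,Q,Y)$ to $(Q,Y,Y')$.
3. For every $(X,Q,Y)$ reachable from a source, orient $Q\to Y$.

**Theorem 2:** The Cone Algorithm returns $\pi$ in parallel time $O(\log n)$.

It remains to find the cones. Let $k(G)$ be the largest span of a discriminating path whose discriminated variable is a collider, or 0 if there is none. It is at most the largest number of parents of a variable, and it is 0 if $G$ has no bidirected edges.

**Theorem 3:** Given the true skeleton, an adequate table, and an integer $k\ge k(G)$, a family of cones, and hence $\pi$, can be computed in parallel time $O((k+1)\log n)$.

Orientation from adequate tables is therefore in NC when there are no latent common causes, or when the degree is polylogarithmic. In contrast, padding with isolated variables shows that Corollary 1 holds even when $k(G)\le n^{\varepsilon}$, for any fixed $\varepsilon>0$.

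In Danks's scheme, the full data are still available at the orientation step, and so we can also obtain the cones by testing.

**Theorem 4:** Suppose the table is correct, and write $\mathbf S=$ **SepSet**$(X,Y)$. The sets

$$F(X,Y)=\{U\notin \mathbf S\cup\{X,Y\}: X \text{ and } Y \text{ are dependent given } \mathbf S\cup\{U\}\}$$

form a family of cones. Hence, for every $G$, $\pi$ can be computed from the true skeleton in parallel time $O(\log n)$, after one nonadaptive batch of at most $n^3$ error-free tests.

The use of such tests to detect non-ancestors is not new. It is central to Claassen & Heskes (2011), and to the augmented skeleton of Claassen, *et al.* (2013). Our addition is that a single reachability computation then completes $\pi$.

## 5 CONCLUSION

With latent common causes, the FCI orientation rules can simulate any polynomial-time computation while returning correct orientations. Unless P = NC, a polylogarithmic-time replacement must restrict the structures it handles, or depend on information that the rules do not use. Theorems 3 and 4 show that either course works. They bound parallel time, and we make no claim that they reduce total work.

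Two questions remain. First, our hard tables contain nonminimal sets, as well as errors that the rules never see. We have not determined whether $\pi$ is computable in NC from a wholly correct table with no further tests. Second, a partial ancestral graph has the same arrowheads as $\pi$, and so our lower bound applies to it, but it can have additional tails. Our algorithms do not supply those tails, and they do not treat selection bias.

## References

Ali, R. A., T. S. Richardson, P. Spirtes, and J. Zhang. 2005. "Towards Characterizing Markov Equivalence Classes for Directed Acyclic Graphs with Latent Variables." In *UAI-2005*.

Ali, R. A., T. S. Richardson, and P. Spirtes. 2009. "Markov Equivalence for Ancestral Graphs." *Annals of Statistics*, 37.

arXiv:2612.24476. 2026. "Complete Causal Structure Identification with Background Knowledge is NP-hard in the Presence of Latent Variables."

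Claassen, T., and I. G. Bucur. 2022. "Greedy Equivalence Search in the Presence of Latent Confounders." In *UAI-2022*.

Claassen, T., and T. Heskes. 2011. "A Logical Characterization of Constraint-Based Causal Discovery." In *UAI-2011*.

Claassen, T., J. M. Mooij, and T. Heskes. 2013. "Learning Sparse Causal Models is not NP-hard." In *UAI-2013*.

Danks, D. 2003. "Learning Integrated Structure from Distributed Databases with Overlapping Variables." Technical Report CMU-PHIL-149.

Goldschlager, L. M. 1977. "The Monotone and Planar Circuit Value Problems are Log Space Complete for P." *SIGACT News*, 9.

Greenlaw, R., H. J. Hoover, and W. L. Ruzzo. 1995. *Limits to Parallel Computation*. Oxford University Press.

Hu, Z., and R. Evans. 2020. "Faster Algorithms for Markov Equivalence." In *UAI-2020*.

Ladner, R. E. 1975. "The Circuit Value Problem is Log Space Complete for P." *SIGACT News*, 7.

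Le, T. D., *et al.* 2019. "A Fast PC Algorithm for High Dimensional Causal Discovery with Multi-Core PCs." *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 16.

Maathuis, M. H., and D. Colombo. 2015. "A Generalized Back-Door Criterion." *Annals of Statistics*, 43.

Perković, E., J. Textor, M. Kalisch, and M. H. Maathuis. 2018. "Complete Graphical Characterization and Construction of Adjustment Sets in Markov Equivalence Classes of Ancestral Graphs." *Journal of Machine Learning Research*, 18.

Richardson, T., and P. Spirtes. 2002. "Ancestral Graph Markov Models." *Annals of Statistics*, 30.

Spirtes, P., C. Glymour, and R. Scheines. 1993. *Causation, Prediction, and Search*. Springer-Verlag.

Wienöbst, M., M. Bannach, and M. Liśkiewicz. 2021. "Extendability of Causal Graphical Models: Algorithms and Computational Complexity." In *UAI-2021*.

Zarebavani, B., F. Jafarinejad, M. Hashemi, and S. Salehkaleybar. 2020. "cuPC: CUDA-Based Parallel PC Algorithm for Causal Structure Learning on GPU." *IEEE Transactions on Parallel and Distributed Systems*, 31.

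Zhang, J. 2008a. "On the Completeness of Orientation Rules for Causal Discovery in the Presence of Latent Confounders and Selection Bias." *Artificial Intelligence*, 172.

Zhang, J. 2008b. "Causal Reasoning with Ancestral Graphs." *Journal of Machine Learning Research*, 9.

Zhao, H., Z. Zheng, and B. Liu. 2005. "On the Markov Equivalence of Maximal Ancestral Graphs." *Science in China, Series A*, 48.

## Appendix

Every variable counts as its own ancestor and descendant. We often use the fact that if $X\ast\!\!\to Q$, then no descendant of $Q$ is an ancestor of $X$.

A *witness* for an edge $Q_m\to Y$ is a path $X\ast\!\!\to Q_1\leftrightarrow\cdots\leftrightarrow Q_m$, with $m\ge1$, such that $X$ is not adjacent to $Y$ and every $Q_i$ is a parent of $Y$. By *its arrowheads* we mean those at the $Q_i$. An edge with a witness is *visible*. We rely on five known facts.

**(A)** Let $\mathbf A$ be the set of ancestors of $\{X,Y\}\cup\mathbf S$. Link two members of $\mathbf A$ if they are joined by a path within $\mathbf A$ whose interior variables, if any, are all colliders. Then $\mathbf S$ separates $X$ and $Y$ in the MAG iff it separates them in this undirected graph (Richardson & Spirtes, 2002).

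**(B)** If $\mathbf S$ separates the ends of a discriminating path for $U$, then $U\in\mathbf S$ iff $U$ is a noncollider on it. (By induction all the $Q_i$ lie in $\mathbf S$, so only $U$ can block the path.) If $U$ is a collider, it is an ancestor of neither end, since otherwise the ends would be linked in (A).

**(C)** On the true skeleton and a correct table, R0–R4 place only invariant marks, and they place every invariant arrowhead (Ali, *et al.*, 2005; Zhang, 2008a).

**(D)** For any variable $B$, there is a MAG equivalent to $G$ in which all arrowheads at $B$, and all arrowheads on bidirected edges, are invariant (Zhang, 2008a; Maathuis & Colombo, 2015).

**(E)** An edge $A\to B$ of a MAG is visible iff no DAG with that MAG has an inducing path between $A$ and $B$ that is into $A$ (Zhang, 2008b).

Our first lemma is essentially contained in Zhang (2008b) and Perković, *et al.* (2018).

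**Lemma 1:** The arrowheads of $\pi$ are the invariant arrowheads. An edge is $B\to Y$ in $\pi$ iff it has a witness in $G$ whose arrowheads are invariant.

*Proof:* An inducing path out of $B$ makes $B$ an ancestor of its other end. So an invariant arrowhead is an arrowhead of $\pi$.

Suppose instead that some equivalent MAG has $B\to Y$.  It has no other inducing path between $B$ and $Y$, since the collider next to $Y$ would be an ancestor of $Y$. Replacing bidirected edges by latent parents thus gives a DAG in which no such path is into $B$.

A witness with invariant arrowheads is a collider path in every equivalent MAG. By (B), its $Q_i$ lie in every set separating $X$ and $Y$. By (B) again, they are successively parents of $Y$ in each of those MAGs. So (E) gives $B\to Y$ in $\pi$.

Conversely, if $B\to Y$ in $\pi$, take a shortest witness in the MAG of (D). The only arrowhead that could fail to be invariant is on a first edge $X\to Q_1$, with $m\ge2$. In that case $X$ is adjacent to $Q_2$, since unshielded colliders are invariant. As $Q_2$ is not an ancestor of $X$, we have $X\ast\!\!\to Q_2$, which gives a shorter witness. Hence all the arrowheads are invariant, and the previous paragraph shows that this path is also a witness in $G$. ■

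**Lemma 2:** From a circuit with its input values, we can compute $d$, $T$, and $f_2,\dots,f_T$ in logarithmic space so that $c_{T-1}=0$ and $c_T$ is the output.

*Proof:* We take the circuit to consist of NAND gates listed in topological order. Arrange $d$ cells in a ring, with one register for each input or gate, and one scratch cell between consecutive registers. Let $f_j\equiv0$ for $j\le d$. For $j>d$, regard $c_j$ as the new content of cell $j \bmod d$. Then $c_{j-d}$ is that cell's old content, and $c_{j-1}$ is the current content of the preceding cell.

In one sweep of $d$ steps, we can therefore replace a chosen cell by any function of itself and its predecessor. All other steps of the sweep use $f_j(a,b)=b$.

Four such instructions move a value past a register, by the usual exclusive-or crossover (cf. Goldschlager, 1977):

$$(a,b,\cdot)\mapsto(a,b,b)\mapsto(a,a\oplus b,b)\mapsto(a,a\oplus b,a)\mapsto(a,b,a).$$

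So we can copy any register into the following scratch cell, and carry its value around the ring to just before any other register. There we can copy it in, or combine it with that register by NAND.

Set the inputs, and evaluate the gates in order in this way. Finally, zero the scratch cell before the output register, and run a partial sweep that changes nothing and stops at that register. Generating these instructions needs only a constant number of counters. ■

**Proof of Theorem 1:** Apply the construction of section 3.1 to the output of Lemma 2. Let $U=Z_{T-1,0}=L_{T-1}$ and $W=Z_{T,1}$. The skeleton and table depend only on index comparisons and the truth tables of the $f_j$, and so are computable in logarithmic space.

*Step 1: $G$ is ancestral.* Every directed edge increases the absolute value of the layer. So there are no directed cycles, and a directed path between consecutive layers must be a single edge. Hence consecutive live variables are not ancestors of one another.

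*Step 2: The separating sets.* By (A), $\mathbf S$ separates a pair whenever every variable linked to one member of the pair lies in $\mathbf S$. An idle variable has no bidirected edges. If it has no child in $\mathbf A$, it is therefore linked only to its parents.

For a pair within one layer, the entry contains all parents of the idle member, and $\mathbf A$ contains none of its children. So the entry is correct.

Now let $X=Z_{-s,b}$ and $Y=Z_{j,e}$, with $r(j)\le s\le j$, and let $\mathbf S\subseteq\mathbf B$. From (1) and its mirror image, we have two observations.

- All parents of variables in $\mathbf B\cup\{X,Y\}$ lie in $\mathbf B$. Thus $\mathbf A\subseteq\mathbf B\cup\{X,Y\}$, and neither $X$ nor $Y$ has a child in $\mathbf B\cup\{X,Y\}$.
- If $j\ge2$, the only possible child in $\mathbf B\cup\{X,Y\}$ of a variable in layer $j-1$ is $Y$.

If $X$ is idle, the entry contains all its parents, and so is correct. The same holds for types 1 and 3 if $Y$ is idle. For type 1 with both variables live, $\mathbf A=\{X,Y,Z_{0,1}\}$, and $X$ is linked only to $Z_{0,1}\in\mathbf S$.

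In the remaining cases, $X$ is live and $j\ge2$. A collider path from $X$ within $\mathbf A$ follows the live path toward $Y$, and may end with one step to a parent.

- Suppose $Y$ is idle. Then $L_j\notin\mathbf A$, so every variable linked to $X$ is $L_{j-1}$ or lies in layers $-s+1,\dots,j-2$.
- Suppose $Y$ is live and $L_{j-1}\notin\mathbf S$. Then $L_{j-1}\notin\mathbf A$, so every variable linked to $X$ lies in those layers.

Since $X$ is live, a type 2 entry omits $L_{j-1}$ iff $f_j(c_{j-1},c_{r(j)})=e$, that is, iff $Y$ is live. So it is correct in both cases. A type 3 entry for two live variables becomes correct when $L_{j-1}$ is deleted. In particular, every nonadjacent pair can be separated, and $G$ is a MAG.

*Step 3: Adequacy.* By (B) and Step 2, we need only consider $X=L_{-s}$ and $Y=L_j$ with $r(j)<s\le j$, and show that no path with these ends discriminates $L_{j-1}$.

That variable is not adjacent to $X$. So such a path would run from $X$ to $Y$ with positive span, and would begin with $X\ast\!\!\to Q_1$ for a parent $Q_1$ of $Y$. Since $X$ has no child in $\mathbf B$, we must have $Q_1=L_{-s+1}$. But $-s+1\le-r(j)$, so by (1) this variable is not a parent of $Y$. This proves (a).

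*Step 4: The forced edge.* Let $G'$ be any MAG with the same skeleton and the flagged separations. We show by induction on $j\le T$ that, in $G'$, every $L_i$ with $|i|<j$ is a collider on the live path. For $j=1$, apply (B) to the type 1 entry for $L_{-1},L_1$.

For $j\ge2$, let $Y$ be either variable in layer $j$, and consider the path

$$L_{-r(j)},\dots,L_{j-2},L_{j-1},Y.$$

Since $r(j)\le j-1$, each $L_i$ with $-r(j)<i\le j-2$ is a collider by induction. Each is also adjacent to $Y$, and belongs to **SepSet**$(L_{-r(j)},Y)$. Applying (B) from left to right shows that each is a parent of $Y$.

The displayed path therefore discriminates $L_{j-1}$. By (B), it is a collider iff the entry omits it, which happens iff $Y$ is live. The other arm is symmetric, and this completes the induction.

Now take $j=T$ and $Y=W$. If $c_T=1$, the edge $U - W$ has an arrowhead at $U$. It also has one at $W$, because $U\ast\!\!\to L_{T-2}\to W$. If $c_T=0$, then $U$ is a noncollider with $L_{T-2}\ast\!\!\to U$, and so $U\to W$, with witness $L_{-r(T)},\dots,L_{T-1}$.

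This proves (c). Since $G'$ may be any MAG equivalent to $G$, Lemma 1 gives (b). ■

**Proof of Corollary 1:** On adequate tables, the two questions coincide, by (C) and Lemma 1. They are P-hard by Theorem 1, since circuit evaluation is P-complete (Ladner, 1975). They are in P by Theorem 3, with $k=n$. ■

**Proof of Theorem 2:** Cone arrowheads are invariant by (iii). Note also that, by (ii) and (iii), $F(X,Y)$ contains no ancestor of $X$ or $Y$.

*Soundness.* We show by induction that each reachable $(X,Q,Y)$ has a witness for $Q\to Y$ that starts at $X$, and whose arrowheads are invariant and placed by the algorithm.

For a source, or after a move of the second kind, we have a one-edge path with such an arrowhead. After a move of the first kind, extend the old witness by one edge, or truncate it if the new variable is already on it. In each case, the last variable of the path is discriminated by a path to $Y$, and lies outside the cone. By (i), it is a noncollider there, and hence a parent of $Y$.

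Lemma 1 now shows that every mark placed is a mark of $\pi$.

We next record a converse:

(†) *If the algorithm places all arrowheads of a witness from $X$ for $Q_m\to Y$, then $(X,Q_m,Y)$ is reachable.*

Each $(X,Q_i,Y)$ is admissible, since $Q_i$ is an ancestor of $Y$. Step 3 orients only directed edges of $G$, so the bidirected edges of the witness carry cone arrowheads. The first arrowhead either is a cone arrowhead, or comes from a reachable $(X',X,Q_1)$. Either way $(X,Q_1,Y)$ is reachable, and moves of the first kind prove (†).

*Completeness.* Run R0–R4 on a correct table. We show by induction on that run that the algorithm places each of its arrowheads.

*R0 and R3.* Here $B\in F(A,C)$. The other end of each new arrowhead is an ancestor of $A$ or $C$, so it is a cone arrowhead.

*R1.* Apply (†) to the witness $A\ast\!\!\to B$.

*R2.* Suppose first that $A\ast\!\!\to B$ is placed, $B\to C$ in $G$, and $A$ is adjacent to $C$. If the arrowhead at $B$ comes from a cone, the same cone contains $C$ and not $A$.

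Otherwise, $A\to B$ has a witness $X\ast\!\!\to Q_1\leftrightarrow\cdots\leftrightarrow Q_m=A$ whose arrowheads are placed. Each $Q_i$ is a proper ancestor of $C$, and so is a parent of $C$ if adjacent to it. There are two cases.

- Some variable of the witness is not adjacent to $C$. The last such variable begins a witness for $A\to C$, and (†) applies.
- All are adjacent to $C$. Then $X\ast\!\!\to C\leftarrow B$ is an unshielded collider. So $F(X,B)$ contains $C$, but not the ancestor $A$ of $B$.

Suppose next that $A\to B\ast\!\!\to C$, with both arrowheads placed. If the arrowhead at $C$ comes from a cone, that cone omits $B$, and hence omits $A$. Otherwise $B\to C$ in $G$, and the previous argument applies.

*R4.* The arrowhead at $Y$ follows from the first argument for R2, applied to $U\ast\!\!\to Q_m\to Y$. If $U$ is a collider, then $F(X,Y)$ contains $U$ and omits $Q_m$ and $Y$. This gives both arrowheads at $U$.

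By (C), the algorithm places every invariant arrowhead. By Lemma 1 and (†), it then places every tail of $\pi$.

Steps 1 and 2 take constant parallel time. Step 3 is reachability on at most $n^3$ nodes, which takes time $O(\log n)$ by repeated squaring. ■

**Proof of Theorem 3:** Let $C(X,Y)$ be the set of colliders named in condition (i). We compute it, and then its descendants.

*Step 1: The procedure.* In round 0, for each unshielded $X,U,Y$ with $U\notin$ **SepSet**$(X,Y)$, record that $U\in C(X,Y)$ and mark both arrowheads at $U$. Also mark $D\ast\!\!\to U$ for every $D\in$ **SepSet**$(X,Y)$ that is adjacent to all three variables. These marks are correct in $G$, since such a $D$ is a parent of $X$ or $Y$.

Given the current marks, let $P(X,Y)$ consist of the last variables of marked paths $X\ast\!\!\to Q_1\leftrightarrow\cdots\leftrightarrow Q_m$, $m\ge1$, on which every $Q_i$ is adjacent to $Y$ and lies in **SepSet**$(X,Y)$. By adequacy, the $Q_i$ are successively parents of $Y$.

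In each later round, consider every neighbor $U$ of $Y$ outside **SepSet**$(X,Y)$, and every $Q\in P(X,Y)$ for which $U\ast\!\!\to Q$ is marked. Record that $U\in C(X,Y)$, and mark $Q\ast\!\!\to U\leftarrow\!\!\ast Y$. This too is correct by adequacy. Each round takes time $O(\log n)$.

*Step 2: $k$ rounds suffice.* Write a discriminating path for a collider as $Q_0,Q_1,\dots,Q_{m+1},Y$, with $Q_0=X$ and $Q_{m+1}=U$. Call it *tight* if no nonconsecutive $Q_i$ are joined by a bidirected edge, and $X$ has no edge into any of $Q_2,\dots,Q_{m+1}$. A shortest such path with given $X,U,Y$ is tight.

We claim that, after round $m$, the procedure has recorded $U$ and marked all colliders on each tight path of span $m$. The argument follows the analysis of minimal collider paths in Zhao, *et al.* (2005) and Ali, *et al.* (2009).

The claim holds for $m=0$. For $m\ge1$, it suffices to show that each $Q_i$ with $1\le i\le m$ is marked as a collider by round $m-1$. If $Q_{i-1}$ and $Q_{i+1}$ are nonadjacent, round 0 does so. Otherwise tightness makes their edge directed. Call it $A\to B$.

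Starting at $A$, move along $Q_0,\dots,Q_{m+1}$ away from $Q_i$, until reaching the first variable $H$ that is not a parent of $B$. Such a variable exists. In one direction, $X$ is not a parent of $B$, by tightness. In the other, $U$ is not a parent of $B$, since it is not an ancestor of $X$ or $Y$.

Now $H$ has an edge into a parent of $B$, so it is not a child of $B$. Tightness rules out $H\leftrightarrow B$. Thus $H$ and $B$ are nonadjacent, and the subpath from $H$ to $B$ discriminates $Q_i$, with span less than $m$. There are two cases.

- $H$ has no edge into $Q_i$. Shortcut the subpath by the last edge from $H$ into it. This gives a tight path with the same two edges at $Q_i$, and induction applies.
- $H\ast\!\!\to Q_i$. Then $H,Q_i,B$ is an unshielded collider, and round 0 marks $B\ast\!\!\to Q_i$. It also marks $A\ast\!\!\to Q_i$: either $H,Q_i,A$ is an unshielded collider, or $A$ can serve as $D$.

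This proves the claim. After $k$ rounds, we therefore know every $C(X,Y)$.

*Step 3: Descendants.* Using the final marks, *certify* $Q\to Y$ whenever $Q\in P(X,Y)$ for some $X$. If $A\to B$ is certified and $A,B,D$ is unshielded with $B\in$ **SepSet**$(A,D)$, certify $B\to D$ as well. All certified edges are edges of $G$. Let $F(X,Y)$ be the set reachable from $C(X,Y)$ along them. This takes a constant number of reachability computations.

We claim that $F(X,Y)$ contains every descendant of $C(X,Y)$. Take a shortest directed path $U\to W_1\to\cdots$ from $C(X,Y)$ to a descendant outside it. Its consecutive triples are unshielded, so it suffices to certify the first edge.

Fix a tight path from $X$ to $Y$ for $U$; all its colliders are marked. If $Y$ and $W_1$ are nonadjacent, then $U\in P(Y,W_1)$. Otherwise $Y\ast\!\!\to W_1$. In that case, let $H$ be the last of $Q_1,\dots,Q_m$ that is not a parent of $W_1$, or $X$ if there is none.

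Since $H$ has an edge into a parent of $W_1$, it is not a child of $W_1$. If it were adjacent to $W_1$, we would have $Q_i\leftrightarrow W_1$ for some $i\ge1$, or $X\ast\!\!\to W_1$. Either would put $W_1$ in $C(X,Y)$, contrary to the choice of path. So $H$ is not adjacent to $W_1$, and adequacy gives $U\in P(H,W_1)$.

*Step 4: The cone conditions.* We have shown that $F(X,Y)$ is exactly the set of descendants of $C(X,Y)$ in $G$. Condition (i) is immediate, and (ii) follows from (B).

For (iii), run the procedure for $n$ rounds on a correct table. It returns the same sets. But that table is adequate for every MAG equivalent to $G$, and so Steps 1–3 show that these sets are closed under descendants in each of them. Theorem 2 now yields $\pi$. ■

**Proof of Theorem 4:** Condition (i) follows from (B), applied to $\mathbf S$ and to $\mathbf S\cup\{U\}$. Condition (ii) holds by definition.

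For (iii), work in any MAG equivalent to $G$. Let $U\in F(X,Y)$, and let $W$ be a proper descendant of $U$. If $U$ were an ancestor of $\mathbf S\cup\{X,Y\}$, adding it to $\mathbf S$ would leave the undirected graph in (A) unchanged, and would preserve the separation. So it is not, and hence $W$ is not an ancestor of $\mathbf S\cup\{X,Y,U\}$.

The undirected graph for $\mathbf S\cup\{U\}$ contains a path from $X$ to $Y$ that avoids $\mathbf S$. This graph does not contain $W$, and it is a subgraph of the graph for $\mathbf S\cup\{W\}$. The same path therefore shows that $W\in F(X,Y)$.

All the tests are determined by the table, and there are at most $n^3$ of them. Theorem 2 completes the proof. ■
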